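# The number of support vectors in linearly constrained kernel reconstruction, with applications to sample compression

Claude

*Autonomous unpublished manuscript*

Suppose that data can be matched within a tolerance $\eta$ by a function of norm at most $R$ from the native space of a bounded kernel. Let $D$ be the fat-shattering dimension of the unit ball of that space at scale $\epsilon/R$. This paper shows that $2D+1$ kernel translates centred at data sites suffice for an error below $\eta+\epsilon$, and that for every kernel some such data require at least $D/10$ of them. The approximants come from adding a concave penalty to the usual quadratic program, and a greedy online method attains the same count. Global minimizers of the penalized problem form a stable sample compression scheme of size $2D+1$, both for regression and for margin classification without offset. On $m$ independent samples satisfying the above assumption, their error probability has the optimal order $D/m$. In expectation, the usual minimum norm solution, which includes the hard-margin support vector machine, loses at most a doubly logarithmic factor against this rate. The loss does not occur for Sobolev kernels, but it does occur for certain other kernels.

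**Keywords:** positive definite kernels, sparse approximation, support vector machines, fat-shattering dimension, sample compression.

**Mathematics subject classifications:** 41A25, 41A46, 46E22, 65D15, 68Q32.

## 1. Introduction

Let values $f_z$ be given at sites $x_z\in\Omega\subseteq\mathbb R^d$, and assume that some function $g$ from the native space of a bounded kernel $K$ satisfies
$$\|g\|_K\le R,\qquad |g(x_z)-f_z|\le\eta\quad\text{for all }z.\tag{1}$$
How many translates $K(\cdot,x_z)$ are needed to match the data with an error below $\eta+\epsilon$?

This tradeoff between complexity and error is the central topic of Schaback and Werner [21]. Their *restricted problem* minimizes the norm under the error constraints in (1). Its solution uses only sites where a constraint is active, the *support vectors*, but all sites can be active. Their regularized greedy algorithm works with two tolerances, and a compactness argument shows that it keeps a bounded number of sites. The size of this bound is left open.

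This paper determines the tradeoff for every bounded kernel. Let $D$ be the largest number of points of $\Omega$ on which all data $\pm\epsilon$ can be interpolated with norm at most $R$. Then the worst-case number $\mathcal N$ of translates centred at data sites satisfies
$$D/10\le\mathcal N\le 2D+1.\tag{2}$$
Both sides use the same $\epsilon$ and $R$, and no smoothness or decay assumption is made.

With $\kappa^2=\sup K(x,x)$, the two classical counts are the rank of $K$ and a multiple of $(\kappa R/\epsilon)^2$. The second is sharp for the worst kernel [7]. Both dominate $D$, often by far. Greedy interpolation gives better bounds in terms of power functions or entropy numbers [15, 23], and for Sobolev kernels these already have the order in (2) [19]. Such bounds apply when the values of $g$ are known. The approximant constructed here is determined by $2D+1$ of the inexact data themselves.

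In learning theory this last property is called *sample compression*, and one asks for a size proportional to the Vapnik–Chervonenkis dimension [9] or, for real-valued functions, the fat-shattering dimension [3, 13]. The general construction in [13] needs the product of that dimension and its dual, up to logarithms. Classifiers with a margin form a *partial* concept class, and for general partial classes no bound in terms of the dimension exists [2]. For support vector machines, the schemes in [5, 12] have the two classical sizes mentioned above. Section 6 obtains the size $2D+1$ for every bounded kernel, with no side information and with a reconstruction of norm at most $R$.

For $m$ independent samples obeying (1), this gives an error probability of the optimal order $D/m$. Section 7 examines how close the unmodified restricted problem comes. For support vector machines, the standard estimate in terms of fat-shattering contains two logarithms of $m$ [4]. We show that the expected error is at most
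$$\frac{C(D+1)}{m}\,\log\log\Bigl(16+\frac{\kappa^2R^2}{(D+1)\epsilon^2}\Bigr).$$
Section 8 shows that the double logarithm can be dropped for Sobolev kernels and is necessary in general.

## 2. Kernels and shattering

Throughout, $K$ is symmetric and positive semidefinite on $\Omega$, with $0<\kappa<\infty$. Its native Hilbert space is $\mathcal K$. We write $k_x:=K(\cdot,x)$, so that $s(x)=(s,k_x)_K$. The numbers $\eta\ge0$, $\epsilon>0$ and $R>0$ are fixed.

A *data set* $Z$ consists of pairs $z=(x_z,f_z)\in\Omega\times\mathbb R$. It may be infinite, and a site may carry several values. It is *admissible* if (1) holds for some $g\in\mathcal K$. A function $s$ *fits* $z$ if
$$|s(x_z)-f_z|<\eta+\epsilon.$$

Classification is a special case. Suppose labels $\sigma_z=\pm1$ satisfy $\sigma_zg(x_z)\ge\epsilon$ with $\|g\|_K\le R$, and put
$$\eta:=\kappa R,\qquad f_z:=\sigma_z(\eta+\epsilon).\tag{3}$$
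These data are admissible, and a function of norm at most $2R$ fits $z$ exactly when $\sigma_zs(x_z)>0$.

For $t>0$, a finite set $Y\subseteq\Omega$ is *$t$-shattered* if for every $\sigma\in\{\pm1\}^Y$ there is a $g$ with $\|g\|_K\le1$ and $\sigma_yg(y)\ge t$ on $Y$. The largest size $D(t)$ of such a set is the fat-shattering dimension of the unit ball. The thresholds in the usual definition can be taken to be zero, because the ball is convex and symmetric. The same number is the Vapnik–Chervonenkis dimension of the classifiers with margin $t$. We abbreviate
$$\gamma:=\epsilon/R,\qquad D:=D(\gamma).$$
The following description is standard, see [16].

**Lemma 1.** For a finite set $Y\subseteq\Omega$ the following are equivalent.

(a) $Y$ is $t$-shattered.

(b) $\|\sum_y c_yk_y\|_K\ge t\|c\|_1$ for all $c\in\mathbb R^Y$.

(c) Every $v\in[-t,t]^Y$ has an interpolant of norm at most one.

*Proof.* To get (b) from (a), take the inner product with the function belonging to the signs of $c$. If (b) holds, the functional $\sum c_yk_y\mapsto\sum c_yv_y$ is well defined and has norm at most one, and its representer proves (c). Clearly (c) implies (a). □

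Averaging the square of (b) over all sign vectors $c$ gives $D(t)\le\kappa^2/t^2$.

We shall use Sauer's lemma [20]: a family of more than $\sum_{i\le n}\binom Mi$ sign vectors on $M$ points realizes all sign patterns on some $n+1$ points. The next two lemmas connect $D(t)$ with approximation by subspaces. They are not needed for (2).

**Lemma 2.** Let $h_1,\dots,h_M,u_1,\dots,u_M\in\mathcal K$, let $B_{ji}:=(h_j,u_i)_K$, and let $V\subseteq\mathcal K$ be a subspace of dimension at most $n$. Then
$$\operatorname{tr}B\le\sqrt n\,\|B\|_F+\Bigl(\sum_j\operatorname{dist}(h_j,V)^2\Bigr)^{1/2}\Bigl(\sum_i\|u_i\|_K^2\Bigr)^{1/2}.$$

*Proof.* Splitting each $h_j$ into its components in $V$ and $V^\perp$ gives $B=B'+B''$ with $\operatorname{rank}B'\le n$. If $\Pi$ is the orthogonal projector onto the range of $B'$, then
$$\operatorname{tr}B=\operatorname{tr}(\Pi B)+\operatorname{tr}((I-\Pi)B'').$$
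The first term is at most $\sqrt n\|B\|_F$. The second is at most the nuclear norm of $B''$, which is bounded by the product of the Hilbert–Schmidt norms of its two factors. □

**Lemma 3.** Let $t>0$.

(1) If $\dim V\le n$ and $\operatorname{dist}(k_x,V)\le\rho$ for all $x\in\Omega$, then $\sqrt{D(t)}\le\sqrt n+\rho/t$.

(2) For every finite $X\subseteq\Omega$ there is a subspace $V$ with $\dim V\le2D(t)+1$ and
$$\operatorname{dist}(k_x,V)^2\le4(D(t)+1)t^2\qquad(x\in X).$$

*Proof.* Let $Y$ be $t$-shattered with $M\ge1$ points, and let $u_y$ be the Lagrange basis of $\operatorname{span}\{k_y:y\in Y\}$. The minimum norm interpolants $t\sum\sigma_yu_y$ have norm at most one. Averaging over $\sigma$ gives $\sum\|u_y\|_K^2\le t^{-2}$. Lemma 2 with $B=I$ now yields $M\le\sqrt{nM}+\rho\sqrt M/t$, which is the first assertion.

The second uses the familiar maximal volume argument. Put $M:=2D(t)+2$. We may assume that the $k_x$, $x\in X$, span at least $M$ dimensions. Choose $Y\subseteq X$ with $M$ points and maximal Gram determinant. Let $u_y$ be its Lagrange basis, and let $V_y$ be spanned by the translates at $Y\setminus\{y\}$. By maximality,
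$$\operatorname{dist}(k_x,V_y)\le\operatorname{dist}(k_y,V_y)=\|u_y\|_K^{-1}\qquad(x\in X).$$
If no $V_y$ had the required property, then $\|u_y\|_K^2<1/(2Mt^2)$ for all $y$. The mean of $\|t\sum\sigma_yu_y\|_K^2$ would be below $1/2$, so more than half of these functions would lie in the unit ball. By Sauer's lemma, $D(t)+1$ points would be $t$-shattered, which is impossible. □

## 3. Penalized problem

For finitely supported coefficients $\alpha=(\alpha_z)_{z\in Z}$ put $s_\alpha:=\sum\alpha_zk_{x_z}$. The restricted problem is dual to the minimization of
$$\tfrac12\|s_\alpha\|_K^2-\sum\alpha_zf_z+\eta\|\alpha\|_1,$$
compare [11]. Its solution need not be sparse. If $K$ is strictly positive definite and $s$ is the mean of any number of translates, then $s$ solves the restricted problem for the values $s+\eta$ at their centres.

We therefore add a concave term. Fix $\theta\in(0,1)$ and define
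$$\lambda:=(D+1)\gamma^2,\qquad a:=\frac{\theta\epsilon}\lambda,\qquad
p(t):=\begin{cases}\theta\epsilon|t|-\lambda t^2/2,&|t|\le a,\\ \theta^2\epsilon^2/(2\lambda),&|t|\ge a.\end{cases}$$
The *penalized problem* is to minimize
$$J(\alpha):=\frac12\|s_\alpha\|_K^2-\sum_z\alpha_zf_z+\sum_z\bigl(\eta|\alpha_z|+p(\alpha_z)\bigr).\tag{4}$$
The function $p$ is the minimax concave penalty of Zhang [24], and concave penalties have been used to limit the support of local minimizers in [6, 18]. The point here is the choice of $\lambda$, which turns the second order optimality condition into a shattering condition.

Call $\alpha_z$ *small* if $0<|\alpha_z|<a$, and *large* if $|\alpha_z|\ge a$. Let $A(\alpha)$ be the matrix $(K(x_z,x_{z'}))$ indexed by the small coefficients. We say that $\alpha$ is *reduced* if $A(\alpha)-\lambda I$ is positive semidefinite or if there are no small coefficients.

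**Lemma 4.** Let $Z$ be admissible.

(1) $J(\alpha)\ge-R^2/2$ for all $\alpha$. If $J(\alpha)\le0$, then $\|s_\alpha\|_K\le2R$, and at most $(D+1)/\theta^2$ coefficients are large.

(2) If $\alpha$ is reduced, at most $D$ coefficients are small.

(3) Suppose $|f_z-s_\alpha(x_z)|\ge\eta+\theta\epsilon+h$ with $h>0$. Then adding $\operatorname{sign}(f_z-s_\alpha(x_z))\,h/\kappa^2$ to $\alpha_z$ lowers $J$ by at least $h^2/(2\kappa^2)$.

*Proof.* From (1) we have
$$\alpha_zf_z-\eta|\alpha_z|\le\alpha_zg(x_z),\tag{5}$$
and hence
$$J(\alpha)\ge\frac12\|s_\alpha-g\|_K^2-\frac{R^2}2+\sum_zp(\alpha_z).$$
All terms of the sum are nonnegative, and each large coefficient contributes $\theta^2R^2/(2D+2)$. This proves the first part.

Suppose that a reduced $\alpha$ has $D+1$ small coefficients. For every vector $c$ indexed by these,
$$\Bigl\|\sum c_zk_{x_z}\Bigr\|_K^2\ge\lambda\|c\|_2^2\ge\frac{\lambda}{D+1}\|c\|_1^2=\gamma^2\|c\|_1^2.$$
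Thus their sites are distinct, and by lemma 1 they are $\gamma$-shattered. This contradicts the definition of $D$.

Finally, $\eta|t|+p(t)$ has Lipschitz constant $\eta+\theta\epsilon$. Adding $t$ to $\alpha_z$ therefore changes $J$ by at most
$$-t\bigl(f_z-s_\alpha(x_z)\bigr)+(\eta+\theta\epsilon)|t|+\kappa^2t^2/2,$$
which gives the third part. □

**Theorem 1.** Let $Z$ be finite and admissible. Then $J$ attains its minimum. Every minimizer $\alpha$ has at most $D+(D+1)/\theta^2$ nonzero coefficients and satisfies
$$\|s_\alpha\|_K\le R,\qquad|s_\alpha(x_z)-f_z|\le\eta+\theta\epsilon\quad(z\in Z).$$
Moreover, $s_\alpha$ solves the restricted problem with tolerance $\eta$ for data values that differ from the $f_z$ by at most $\theta\epsilon$.

*Proof.* A quadratic function, convex or not, that is bounded below on a nonempty polyhedron attains its minimum there [10]. The coefficient space is a finite union of polyhedra on which $J$ is quadratic, so a minimizer $\alpha$ exists.

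We have $J(\alpha)\le J(0)=0$. As a function of the small coefficients, $J$ is quadratic near $\alpha$ with Hessian $A(\alpha)-\lambda I$, so $\alpha$ is reduced. Lemma 4 now gives both the count and the error bound.

Differentiation with respect to a nonzero coefficient shows that
$$f_z-s_\alpha(x_z)=\operatorname{sign}(\alpha_z)\bigl(\eta+(\theta\epsilon-\lambda|\alpha_z|)_+\bigr).\tag{6}$$
Together with (5), this implies $\alpha_zs_\alpha(x_z)\le\alpha_zg(x_z)$. Summation gives $\|s_\alpha\|_K^2\le(s_\alpha,g)_K$, and thus $\|s_\alpha\|_K\le R$.

Replace each $f_z$ by the nearest number $f'_z$ within distance $\eta$ of $s_\alpha(x_z)$. By (6), $f_z'-s_\alpha(x_z)=\eta\operatorname{sign}\alpha_z$ whenever $\alpha_z\ne0$. Every $s$ that matches the new values within $\eta$ therefore satisfies
$$(s_\alpha,s-s_\alpha)_K=\sum_z\bigl(\alpha_z(s(x_z)-f'_z)+\eta|\alpha_z|\bigr)\ge0,$$
so that $\|s\|_K\ge\|s_\alpha\|_K$. □

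By (6), the only change to the restricted problem is that support vectors of small weight get a slightly larger tolerance. For the choice
$$\theta:=1-\frac1{2D+4}\tag{7}$$
we have $(D+1)/\theta^2<D+2$, and the count in theorem 1 is at most $2D+1$. For $\theta=1/2$ it is $5D+4$.

## 4. Iterative techniques

The penalized problem is not convex. However, the count in lemma 4 needs only a reduced $\alpha$ with $J(\alpha)\le0$, and these properties are cheap to maintain. Like the greedy methods of [21], the following algorithm remembers only the data with nonzero coefficients.

**Algorithm 1.** Start with $\alpha=0$. Ignore every presented sample that $s_\alpha$ fits. For any other sample $z$, perform a *learning step*:

1. Add $\operatorname{sign}(f_z-s_\alpha(x_z))(1-\theta)\epsilon/\kappa^2$ to $\alpha_z$.
2. While $\alpha$ is not reduced, choose a vector $c$, supported on the small coefficients, with $c^{\mathrm T}(A(\alpha)-\lambda I)c<0$. Follow the line $\alpha+tc$ in each direction until a small coefficient first reaches $0$ or $\pm a$. Replace $\alpha$ by an endpoint with the smaller value of $J$.

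The *exact variant* replaces these two operations by a global minimization of $J$ on the remembered data together with $z$.

**Theorem 2.** Let samples from an admissible set be presented in any order. Both variants perform at most
$$\frac{\kappa^2R^2}{(1-\theta)^2\epsilon^2}$$
learning steps, and after each step they remember at most $D+(D+1)/\theta^2$ samples. In algorithm 1 we have $\|s_\alpha\|_K\le2R$, and the loop in step 2 has at most $D+1$ passes, on matrices of order at most $D+1$. In the exact variant we have $\|s_\alpha\|_K\le R$.

*Proof.* By lemma 4, step 1 lowers $J$ by at least $(1-\theta)^2\epsilon^2/(2\kappa^2)$. On the segment in step 2 the function $J$ is concave, so a pass does not increase it. Each pass lowers the number of small coefficients, and after step 1 there are at most $D+1$ of them. Hence every learning step ends with a reduced $\alpha$ and $-R^2/2\le J(\alpha)\le0$, and lemma 4 gives the assertions. The exact variant lowers $J$ at least as much as step 1 would, and theorem 1 applies to its iterates. □

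A vector $c$ for step 2 can be found by symmetric elimination, so a learning step of algorithm 1 costs $\mathcal O((D+1)^4)$ arithmetic operations. If $D$ is unknown, any integer upper bound can take its place in sections 3 and 4. Other ways of limiting the memory of kernel perceptrons are studied in [8, 17].

## 5. Complexity results

Let $\mathcal N$ be the least $n$ such that every admissible data set, finite or not, is fitted by a linear combination of at most $n$ translates centred at its sites.

**Theorem 3.** We have $D/10\le\mathcal N\le2D+1$. The upper bound is achieved by functions of norm at most $R$.

*Proof.* For the upper bound, run the exact variant with the choice (7), and present an unfitted sample as long as one exists. Theorem 2 applies.

For the lower bound let $D\ge1$, and take a $\gamma$-shattered set $Y$ with $D$ points. By lemma 1, the values $(\eta+\epsilon)\sigma_y$ are admissible for every sign vector $\sigma$. A function that fits them has $\sigma_ys(y)>0$ on $Y$.

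Suppose that $n:=\mathcal N<D/10$. A space of dimension at most $n$ cannot realize all strict sign patterns on $n+1$ points, because the point evaluations are linearly dependent. By Sauer's lemma it realizes at most $\sum_{i\le n}\binom Di$ patterns on $Y$. With the binary entropy $H$, it follows that
$$2^D\le\binom Dn\sum_{i\le n}\binom Di\le2^{2H(1/10)D}.$$
This is false, since $H(1/10)<0.47$. □

The lower bound does need centres at data sites. For the linear kernel on a Euclidean ball, a single free centre always suffices.

The theorem also compares nonlinear with linear approximation. Let
$$\rho_n:=\inf_{\dim V\le n}\ \sup_{x\in\Omega}\operatorname{dist}(k_x,V).$$
This width is at most the supremum of the power function of any $n$ points.

**Corollary 1.** For every $f\in\mathcal K$ and $n\ge1$ there is a linear combination $s$ of at most $8n+1$ translates with
$$\|s\|_K\le\|f\|_K,\qquad\|f-s\|_{\infty,\Omega}\le\frac{\rho_n}{\sqrt n}\,\|f\|_K.$$

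*Proof.* If $\rho_n=0$, then $\dim\mathcal K\le n$ and we can take $s=f$. Otherwise lemma 3 gives $D(\rho_n/\sqrt n)\le4n$. For $f\neq0$, apply theorem 3 to the graph of $f$ with $\eta=0$, $R=\|f\|_K$ and $\gamma=\rho_n/\sqrt n$. □

The gain $n^{-1/2}$ is familiar from the convergence rates of greedy interpolation [15, 19, 23]. Here it holds for each single $n$, however irregularly the widths decay.

## 6. Sample compression

From now on $\theta$ is given by (7). A compression scheme selects a subset $Y(Z)$ of the data and reconstructs a function from this subset alone. It is *stable* [5] if
$$Y(Z)\subseteq Z'\subseteq Z\quad\text{implies}\quad Y(Z')=Y(Z).$$

**Theorem 4.** There is a stable compression scheme, depending only on $K$, $\eta$, $\epsilon$ and $R$, that selects at most $2D+1$ pairs from each finite admissible set $Z$. From these it reconstructs a function of norm at most $R$ that fits all of $Z$. In particular, the kernel classifiers with a given margin have a stable scheme whose size is at most twice their Vapnik–Chervonenkis dimension plus one.

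*Proof.* Let $J^*(Y)$ be the minimum of (4) on a finite admissible set $Y$. Among the minimizers of least Euclidean norm take the lexicographically first, and let $s_Y$ be the corresponding function.

Order the finite data sets by cardinality, and lexicographically within each cardinality. Let $Y(Z)$ be the first subset $Y\subseteq Z$ with $J^*(Y)=J^*(Z)$. The support of any minimizer on $Z$ is such a subset, so $|Y(Z)|\le2D+1$. The chosen minimizer on $Y(Z)$, extended by zero, is a minimizer on $Z$. Thus theorem 1 applies to $s_{Y(Z)}$.

If $Y(Z)\subseteq Z'\subseteq Z$, then $J^*(Z')=J^*(Z)$, and the first subset with this value is unchanged. The statement on classifiers follows from (3). □

Now let $\Omega$ and $K$ be Borel measurable. The choices above are then measurable, because they are semialgebraic in the data and the kernel matrix. Call a distribution $P$ of pairs $z$ *admissible* if it is concentrated on an admissible set, and put
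$$\operatorname{err}(s):=P\{z:\ s\text{ does not fit }z\}.$$

**Theorem 5.** Let $s$ be the function produced by theorem 4 from $m$ independent samples of an admissible distribution, and put $n:=2D+1$. Then $\mathbb E\operatorname{err}(s)\le n/(m+1)$. If $m>2n$ and $0<\delta<1$, then with probability at least $1-\delta$
$$\operatorname{err}(s)\le\frac{2\bigl(n\log4+\log(1/\delta)\bigr)}{m-2n}.$$
If $m\ge D\ge2$, every learning rule has expected error at least $(D-1)/(8m)$ for some admissible distribution.

*Proof.* Given theorem 4, the arguments are those of [5, 14]. Draw $m+1$ samples, forming a set $Z$. If one of them is not fitted by the function learned from the others, then by stability it belongs to $Y(Z)$ and occurs only once. There are at most $n$ such samples, and symmetry gives the first bound.

For the second, split the $m$ samples into $2n$ blocks of length at least $\lfloor m/(2n)\rfloor$. Some $n$ blocks contain the selected subset. By stability they alone produce $s$, and $s$ fits the at least $(m-2n)/2$ samples in the other blocks. A union bound over the choices of blocks shows that $\operatorname{err}(s)>t$ has probability at most $4^ne^{-t(m-2n)/2}$.

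For the lower bound, put the values $\pm(\eta+\epsilon)$ with independent random signs on a $\gamma$-shattered set of $D$ points. Give mass $1/m$ to each of $D-1$ points and the remaining mass to the last one. Each of the former is unseen with probability $(1-1/m)^m\ge1/4$. In that case it is unfitted with probability at least $1/2$. □

The order of these bounds can also be reached by aggregating one-inclusion graph predictors [1], which need not lie in $\mathcal K$. Here it is reached by one kernel expansion with $2D+1$ terms and norm at most $R$. Note that theorems 4 and 5 use global minimizers of $J$. We do not claim that these can be computed in polynomial time.

## 7. Restricted problem

It is therefore natural to ask what the convex problem of [21] achieves. Let $s_m$ be the function of least norm that matches $m$ samples within $\eta+\epsilon/2$. In the case (3) it is a positive multiple of the hard-margin support vector machine without offset.

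**Theorem 6.** Put $q_l:=2^{(3/2)^l}$ and $Q:=\kappa^2/((D+1)\gamma^2)$. For independent samples of an admissible distribution,
$$(m+1)\,\mathbb E\operatorname{err}(s_m)\le256(D+1)+24\sum_{l\ge0,\ q_l^4\le Q/16}D(q_l\gamma).\tag{8}$$
In particular, with an absolute constant $C$,
$$\mathbb E\operatorname{err}(s_m)\le\frac{C(D+1)\log\log(16+Q)}{m+1}.\tag{9}$$

*Proof.* Put $\mu:=\epsilon/2$ and fix $m+1$ admissible samples $(x_i,f_i)$. Let $s$ be the solution for all of them, and let $s^{(i)}$ be the solution without the $i$th. Call $i$ *essential* if $s^{(i)}$ does not fit the $i$th sample. By the leave-one-out principle [22], it suffices to bound the number of essential indices by the right-hand side of (8).

The Kuhn–Tucker conditions give $s=\sum\alpha_ih_i$ with $\alpha_i\ge0$, $h_i=\sigma_ik_{x_i}$, $\sigma_i=\pm1$, and
$$(h_i,s)_K=\sigma_if_i-\eta-\mu\qquad\text{if }\alpha_i>0.$$
For these indices $(h_i,g-s)_K\ge\mu$, and hence
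$$\mu\sum\alpha_i\le(s,g-s)_K\le R^2/4.\tag{10}$$

Let $i$ be essential, and put $\Delta:=s-s^{(i)}$ and $\omega:=(h_i,\Delta)_K$. Then $|\omega|\ge\mu$. Since $s$ is feasible for the smaller problem, $(s^{(i)},\Delta)_K\ge0$, which means $(s,\Delta)_K\ge\|\Delta\|_K^2$. For $j\ne i$ with $\alpha_j>0$, feasibility of $s^{(i)}$ gives $(h_j,\Delta)_K\le0$. Therefore
$$\alpha_i\omega\ge\|\Delta\|_K^2+\sum_{j\ne i}\alpha_j|(h_j,\Delta)_K|>0.$$
In particular $\omega\ge\mu$, and the function $u_i:=\Delta/(\alpha_i\omega)$ satisfies
$$(\alpha_ih_i,u_i)_K=1,\qquad\sum_{j\ne i}|(\alpha_jh_j,u_i)_K|\le1,\qquad\|u_i\|_K^2\le\frac1{\alpha_i\mu}.\tag{11}$$
The first and last of these relations imply
$$\alpha_i\ge\mu/\kappa^2.\tag{12}$$

We sort the essential indices by weight, using the levels
$$a_l:=\frac b{q_l^4},\qquad b:=\frac{\mu}{16(D+1)\gamma^2}.$$
By (10), at most $R^2/(4\mu a_0)=256(D+1)$ indices have $\alpha_i>a_0$.

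Suppose that $M\ge1$ essential indices have $a_{l+1}<\alpha_i\le a_l$. Then (12) forces $q_l^4\le Q/16$. Consequently $q_l\gamma<\kappa$ and $D(q_l\gamma)\ge1$. Lemma 3 provides a subspace $V$ of dimension $n\le3D(q_l\gamma)$ whose distance from every $h_j$ is at most $\rho$, where
$$\rho^2:=4(D+1)q_l^2\gamma^2=\frac{\mu q_l^2}{4b}.$$
On these $M$ indices form the matrix $B_{ji}=(\alpha_jh_j,u_i)_K$. By (11) it has trace $M$, and $\|B\|_F^2\le2M$. Since $q_{l+1}^4=q_l^6$, lemma 2 gives
$$M\le\sqrt{2nM}+\frac{\rho\,a_l}{\sqrt{\mu a_{l+1}}}\,M=\sqrt{2nM}+\frac M2.$$
Thus $M\le8n\le24D(q_l\gamma)$, which proves (8). The sum in (8) has $\mathcal O(\log\log(16+Q))$ terms, each at most $D$, and (9) follows. □

## 8. Examples

**Example.** Let $\Omega=[0,1]^d$, and let $\mathcal K$ be norm-equivalent to the Sobolev space $H^\tau(\Omega)$ with $\tau>d/2$. Divide $\Omega$ into cubes of side $h$. Let $V$ be spanned by the representers of the polynomial moments of degree less than $\tau$ on these cubes. The Bramble–Hilbert lemma gives $\operatorname{dist}(k_x,V)\le Ch^{\tau-d/2}$, and lemma 3 yields $D(t)\le Ct^{-d/\tau}$. Disjoint bumps of width $h$ and height $ch^\tau$ with arbitrary signs give the reverse inequality for small $t$.

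The sum in (8) is therefore $\mathcal O(\gamma^{-d/\tau})$. For $\epsilon\le R$ and every admissible distribution we obtain
$$\mathbb E\operatorname{err}(s_m)\le\frac{C}{m}\Bigl(\frac R\epsilon\Bigr)^{d/\tau},$$
where $C$ depends only on $K$. By theorem 5, no learning rule has a better worst-case order when $\epsilon/R$ is small and $m\ge D$.

The second example shows that support vector machines are not optimal for all kernels, and that (9) is sharp.

**Theorem 7.** For all integers $r,L\ge1$ there are a strictly positive definite kernel on a finite set and a margin $\gamma$ with the following properties.

(1) $r\le D\le10r$, and $\log\log(16+Q)$ lies between two absolute positive multiples of $L$.

(2) For every sufficiently large $m$ there is a distribution, separable with margin $\gamma$, on which the hard-margin support vector machine without offset has expected error at least $rL/(3m)$.

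*Proof.* We first build a binary tree of convex problems in the plane. A *wall* is a triple $(\nu,t,\ell)$ with a unit vector $\nu\in\mathbb R^2$, and its penalty at $v\in\mathbb R^2$ is $\frac12\ell^2(t-\nu\cdot v)_+^2$. Put
$$e(\varphi):=(\cos\varphi,\sin\varphi),\qquad N_0:=100L,\qquad N_{j+1}:=N_j^{17},\qquad\beta_j:=4^{-j-1}\ge1/N_j.$$
Each binary word $u$ of length at most $L$ will carry a function $\Phi_u$, its minimizer $v_u$, and an angle $\varphi_u$. The empty word carries $\frac12|v|^2$ and the angle $0$. If $u$ has length $j<L$, write $N=N_j$ and $\beta=\beta_j$, and define successively
$$\begin{aligned}
A_u&:=(\nu,\ \nu\cdot v_u+N^{-2},\ N^2),&\nu&:=e(\varphi_u),&\Phi_{u0}&:=\Phi_u+\text{penalty of }A_u,\\
B_u&:=(\nu',\ \nu'\cdot v_{u0}+N^{-7},\ N^8),&\nu'&:=e(\varphi_u+\beta),&\Phi_{u1}&:=\Phi_{u0}+\text{penalty of }B_u.
\end{aligned}$$
Set $\varphi_{u0}:=\varphi_u+3\beta/2$ and $\varphi_{u1}:=\varphi_u-3\beta/2$. By induction, $\nabla\Phi_u$ has Lipschitz constant at most $N$, and $\nabla\Phi_{u0}$ has Lipschitz constant at most $2N^4$. The walls in the subtree at $u0$ have angles in $\varphi_u+[\beta,2\beta]$. Those in the subtree at $u1$ have angles in $\varphi_u-[\beta,2\beta]$.

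Suppose a $1$-strongly convex function has a $\Lambda$-Lipschitz gradient and minimizer $v$, and a wall with $t=\nu\cdot v+h$ is added. Comparison with the point $v+h\nu$ shows that the minimum rises by at most $\Lambda h^2/2$, and that the minimizer moves by at most $\sqrt\Lambda h$. With $\Delta:=v_{u1}-v_{u0}$ we get
$$|v_{u0}-v_u|\le N^{-3/2},\qquad|\Delta|\le2N^{-5}.$$
Summing over the levels, all minima are at most $2N_0^{-3}$. Moreover, all minimizers $v$ and all walls $(\tilde\nu,\tilde t,\tilde\ell)$ in the subtree at a word $u$ of length $j$ satisfy
$$|v-v_u|\le1/N_j,\qquad|\tilde t-\tilde\nu\cdot v_u|\le1/N_j.\tag{13}$$

Next we determine the direction of $\Delta$. The optimality conditions read
$$\nabla\Phi_u(v_{u0})=F_0\nu,\qquad\nabla\Phi_u(v_{u1})=F_1\nu+F'\nu',$$
where each coefficient is the value $\ell^2(t-\nu\cdot v)_+$ for the wall and point in question. Strong convexity gives
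$$F_0\ge\nu\cdot(v_{u0}-v_u)\ge N^{-2}-F_0N^{-4},$$
so $F_0\ge N^{-2}/2$. Subtracting the two conditions and using $\sin\beta\ge1/(2N)$, we find
$$\max\{|F_1-F_0|,F'\}\le2N^2|\Delta|\le4N^{-3}.$$
Hence $F_1>0$, and
$$|\nu\cdot\Delta|=\frac{|F_1-F_0|}{N^4}\le\frac{\beta|\Delta|}{50},\qquad\nu'\cdot\Delta\ge N^{-7}-\frac{F'}{N^{16}}\ge\frac{N^{-7}}2.$$
It follows that the component of $\Delta$ along $e(\varphi_u+\pi/2)$ is at least $0.99|\Delta|$. Therefore
$$\pm\,e(\varphi_u\pm\psi)\cdot\Delta\ge\frac{\beta|\Delta|}2\ge\frac{N^{-8}}4>\frac2{N_{j+1}}\qquad(\beta\le\psi\le2\beta).$$
In view of (13), the penalties from either of the subtrees at $u0$ and $u1$ vanish at all minimizers of the other one.

Now let $W$ be a set of walls containing every $A_u$. It determines a word $w$ of length $L$, in which the letter after a prefix $u$ is $1$ exactly when $B_u\in W$. The function $\Phi_w$ contains precisely those walls of $W$ that belong to proper prefixes of $w$. All other penalties from $W$ vanish at $v_w$. Thus $v:=v_w$ minimizes $\frac12|v|^2$ plus the sum of all penalties from $W$.

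We turn this into a kernel. Take one site for each wall $i=(\nu_i,t_i,\ell_i)$ and one further site $o$, all with label $+1$. Let $K$ be the Gram matrix of the linearly independent vectors
$$k_o:=(1,0,0),\qquad k_i:=(1-\ell_it_i,\ \ell_i\nu_i,\ \mathbf e_i)$$
in $\mathbb R\times\mathbb R^2\times\mathbb R^{\text{walls}}$, where the $\mathbf e_i$ are the unit coordinate vectors. Put $\omega_i:=\ell_i(t_i-\nu_i\cdot v)_+$ for $i\in W$, put $\omega_i:=0$ otherwise, and let $s:=(1,v,\omega)$. Then $(k_o,s)=1$ and
$$(k_i,s)=1-\ell_i(t_i-\nu_i\cdot v)+\omega_i.\tag{14}$$
For $i\in W$ this is at least one, with equality if $\omega_i>0$. The optimality of $v$ means $v=\sum\omega_i\ell_i\nu_i$, and therefore
$$s=\alpha_ok_o+\sum\omega_ik_i,\qquad\alpha_o=1-\sum\omega_i+|v|^2+|\omega|^2.$$
At most $2L$ of the $\omega_i$ are nonzero, and $|v|^2+|\omega|^2\le4N_0^{-3}$, so $\alpha_o>0$. By the Kuhn–Tucker conditions, $s$ is the support vector machine on $\{o\}\cup W$. It satisfies $\|s\|^2\le2$.

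If $u$ is a prefix of $w$ of length $j<L$ and $B_u\notin W$, then by (13) the value (14) at $B_u$ is at most
$$1-N_j^8(N_j^{-7}-N_j^{-17})<0.$$
Thus every missing wall along the path $w$ is misclassified.

Finally, take the orthogonal sum of $r$ copies of this kernel. Choosing all walls for $W$ shows that the whole set is separable with margin $\gamma:=(2r)^{-1/2}$. The $r$ sites $o$ are $\gamma$-shattered. Lemma 3 with $n=3r$ and $\rho=1$ gives $D\le(\sqrt3+\sqrt2)^2r\le10r$. Since $N_{L-1}^{16}\le\kappa^2\le N_L$ and $\log N_L=17^L\log(100L)$, the first assertion follows.

Give mass $1/m$ to each site $B_u$, and spread the remaining mass evenly over the other sites. As $m\to\infty$, the latter all occur in the sample with probability tending to one. In the limit the $B_u$ are missing independently, each with probability $1/e$. The support vector machine decouples over the copies, and the expected number of missing walls on the $r$ paths tends to $rL/e$. Each of them contributes $1/m$ to the error. Since $e<3$, the second assertion follows. □
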